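\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\step}{\rightsquigarrow}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\RE}{Re}

\title{An Elementary Analysis of the SDA Method\\ for Lur'e Equations with a Regular Pencil}
\author{Claude}
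\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poloni and Reis identified the maximal solution of the Lur'e equations with a canonical deflating subspace of a reduced symplectic pencil. We give a short proof of this theorem in their setting: a stabilizable system, a feasible linear matrix inequality, a regular even pencil and an admissible Cayley parameter. One dissipation inequality replaces the even Kronecker form, and it also yields the existence of the maximal solution. A rescaled Hermite interpolation problem gives the linear convergence of the structured doubling algorithm, under the usual conditions that there is no breakdown and that the dual subspace is a graph.
\end{abstract}

\noindent\textbf{Key words.} Lur'e equations, maximal solution, dissipation inequality, doubling algorithm

\section{Introduction}
Let $A,Q\in\C^{n,n}$, $B,C\in\C^{n,m}$ and $R\in\C^{m,m}$, where $Q$ and $R$ are Hermitian. The \emph{Lur'e equations} ask for a Hermitian $X$, and for $K,L$ with the least possible number of rows, such that
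\begin{equation}\label{lure}
\Lambda(X):=\begin{bmatrix}A^*X+XA+Q&XB+C\\B^*X+C^*&R\end{bmatrix}
=\begin{bmatrix}K^*\\L^*\end{bmatrix}\begin{bmatrix}K&L\end{bmatrix}.
\end{equation}
They take over the role of the algebraic Riccati equation in linear-quadratic control when $R$ is singular \cite{Rei11,Wil71}. Attached to them is the even pencil
\begin{equation}\label{even}
\cP(s)=s\cE-\mathcal A=\begin{bmatrix}0&A-sI&B\\A^*+sI&Q&C\\B^*&C^*&R\end{bmatrix}.
\end{equation}
\textsc{Poloni} and \textsc{Reis} \cite{PR11} (see also \cite{PR14}) apply a Cayley transform to $\cP$ and deflate it to a symplectic pencil of order $2n$. Their main result \cite[Theorem 6.1]{PR11} says that the canonical semi-unstable subspace of this pencil determines both the semi-stable neutral subspace of $\cP$ and the maximal solution of \eqref{lure}. The structured doubling algorithm (SDA) is then used to compute it.

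The analysis in \cite{PR11} draws on two bodies of work. The first is the solvability theory of \cite{Rei11}, which is built on the even Kronecker form \cite{Tho76} and its block signatures. It supplies the parities of the critical blocks, the existence of the maximal solution and its description by Kronecker chains. These chains are then followed through the deflation. The second is the convergence theory of SDA with unimodular eigenvalues \cite{CCGHLX09,HL09}, which rests on estimates for the inverse of a Toeplitz submatrix of a high power of a Jordan block. Later treatments of this case are given in \cite[Section 3.8]{HLL18}, in \cite[Appendix A]{LLXLL26} and, by way of the Hamiltonian Jordan form, in \cite{KLS14}.

The present proof uses neither theory. Beyond basic linear algebra, it needs only the Weierstrass form of a regular pencil and the existence of a stabilizing feedback. The first theory is replaced by the inequality \eqref{diss}, which treats the imaginary and the infinite eigenvalues of $\cP$ alike. The second is replaced by the fact that a polynomial of degree less than $2r$ is determined by its derivatives of order less than $r$ at two points. We keep the hypotheses of \cite{PR11}. They are (A1)--(A4) in Section~\ref{sec:red}, which include regularity of $\cP$, and for convergence the two further conditions in Corollary~\ref{cor}.

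Several ingredients are classical. Dissipation inequalities and their link to extremal solutions are due to Willems \cite{Wil71}. For Riccati equations, the role of the first halves of the critical Jordan chains is known from Lancaster and Rodman \cite{LR95}, and encoding a chain in a vector polynomial is the usual device of root polynomials \cite{GLR82}. The identity \eqref{stein} is the one that turns Lyapunov equations into Stein equations, see \cite{Pol20}. Pencils are viewed as linear relations in \cite{BB06}. The description of doubling as a composition of two-point relations (Lemma~\ref{lem:double}) goes back to scattering theory \cite{Red62}; see also \cite{And78}. The contribution of this note is the proof of Lemma~\ref{lem:ends} and the derivation of the whole structure theorem from Lemma~\ref{lem:diss}.

Section~\ref{sec:pre} fixes terminology, and Section~\ref{sec:sda} proves the convergence theorem for SDA. Section~\ref{sec:red} introduces the reduced pencil and its dissipation inequality. The main theorem, whose proof is independent of the results of Section~\ref{sec:sda}, is in Section~\ref{sec:max}. Section~\ref{sec:conc} comments on the hypotheses.

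\section{Control and Matrix Theoretic Background}\label{sec:pre}
We use the Euclidean norm, write $\rho(\cdot)$ for the spectral radius, and write stacked column vectors as tuples such as $(\mu,x)$. The letter $c$ denotes positive constants that may change from line to line.

\begin{definition}
A Hermitian matrix $Y$ is \emph{feasible} if $\Lambda(Y)\ge0$. A solution $X_+$ of \eqref{lure} is \emph{maximal} if $X_+\geq Y$ for all feasible $Y$. The pair $(A,B)$ is \emph{stabilizable} if $[\,A-sI,\ B\,]$ has rank $n$ whenever $\RE s\ge0$.
\end{definition}

By Hautus' theorem \cite{Hau70}, $(A,B)$ is stabilizable if and only if, for some $K_0$, all eigenvalues of $A+BK_0$ have negative real part.

\begin{definition}
Let $s\cL-\cM$ be a \emph{regular} pencil, that is, $\det(s\cL-\cM)\not\equiv0$. A subspace $\cV$ is \emph{deflating} if $\dim(\cL\cV+\cM\cV)=\dim\cV$. Its eigenvalues are those of the pencil restricted to $\cV$. It is \emph{c-semi-stable} if they lie in $\{\RE s\le0\}\cup\{\infty\}$, and \emph{d-semi-unstable} if they lie in $\{|s|\ge1\}\cup\{\infty\}$. A subspace is \emph{$\cE$-neutral} if $a^*\cE b=0$ for all its elements $a,b$.
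\end{definition}

\begin{theorem}[Weierstrass form \cite{Gan59}]
For a regular pencil $s\cL-\cM$ there are invertible $U_l,U_r$ such that $U_l(s\cL-\cM)U_r$ is block diagonal. Each block is either $sI-J$, where $J$ is an upper Jordan block with an eigenvalue $\lambda\in\C$, or $sJ-I$, where $J$ is a nilpotent upper Jordan block. In the second case one sets $\lambda=\infty$.
\end{theorem}

Fix any such form. The columns $v_1,\dots,v_\ell$ of $U_r$ that belong to one block are a \emph{chain} of length $\ell$. For finite $\lambda$ they satisfy
\begin{equation}\label{chain}
\cM v_j=\cL(\lambda v_j+v_{j-1}),\qquad v_0=0 .
\end{equation}
Let $\cS$, $\cC$ and $\cU$ be the spans of the chains with $|\lambda|<1$, $|\lambda|=1$ and $1<|\lambda|\le\infty$, respectively. The chains in $\cC$ are called \emph{critical}.

\begin{definition}
Let $\cC_0$ be spanned by the first $\lceil\ell/2\rceil$ vectors of each critical chain, where $\ell$ is its length, and put
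\[
\cW_s=\cS\oplus\cC_0,\qquad \cW_u=\cU\oplus\cC_0 .
\]
If all critical chains have even length, these are the \emph{canonical} d-semi-stable and d-semi-unstable subspaces.
\end{definition}

We write $v\step v'$ if $\cL v=\cM v'$, and call this a \emph{step}. A step decouples along the blocks, where it reads $v=Jv'$ for finite $\lambda$ and $v'=Jv$ for $\lambda=\infty$. On $\cU\oplus\cC$ it therefore takes the form $v'=Tv$ with a linear map $T$. On the span of one chain, $T$ is similar to a Jordan block with eigenvalue $1/\lambda$, and $T$ leaves $\cC_0$ invariant.

The d-semi-unstable deflating subspaces are exactly the $T$-invariant subspaces of $\cU\oplus\cC$. Indeed, for a basis matrix $V$, both properties amount to $\cL V=\cM VS$ for some $S$ with $\rho(S)\le1$.

\section{Convergence of SDA}\label{sec:sda}
The algorithm acts on regular pencils with
\begin{equation}\label{ssf}
\cL=\begin{bmatrix}I_{n_1}&-G\\0&F\end{bmatrix},\qquad
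\cM=\begin{bmatrix}E&0\\-H&I_{n_2}\end{bmatrix}.
\end{equation}
Such a pencil is \emph{weakly d-split} if all critical chains have even length, $\dim\cW_s=n_1$ and $\dim\cW_u=n_2$. Starting from $(E_0,F_0,G_0,H_0)=(E,F,G,H)$, SDA computes
\begin{equation}\label{sda}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}
\end{equation}
It \emph{breaks down} if one of these inverses does not exist.

\begin{lemma}\label{lem:double}
Suppose that the $k$th iterate exists and that $v=(\mu,x)$ and $v'=(\mu',x')$ satisfy
\begin{equation}\label{twopoint}
\mu=G_kx+E_k\mu',\qquad x'=F_kx+H_k\mu'.
\end{equation}
Then $v'$ is reached from $v$ in $2^k$ steps.
\end{lemma}
\begin{proof}
For $k=0$, \eqref{twopoint} is the equation $\cL v=\cM v'$. Let $v,v'$ satisfy \eqref{twopoint} with index $k+1$, and define $\hat v=(\hat\mu,\hat x)$ by
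\[
\hat\mu=(I-G_kH_k)^{-1}(G_kF_kx+E_k\mu'),\qquad
\hat x=(I-H_kG_k)^{-1}(F_kx+H_kE_k\mu').
\]
Then $\hat x=F_kx+H_k\hat\mu$ and $\hat\mu=G_k\hat x+E_k\mu'$, while \eqref{sda} gives $\mu=G_kx+E_k\hat\mu$ and $x'=F_k\hat x+H_k\mu'$. So the pairs $v,\hat v$ and $\hat v,v'$ both satisfy \eqref{twopoint} with index $k$, and induction applies.
\end{proof}

The next lemma says that a long sequence of steps starts near $\cW_u$ and ends near $\cW_s$.

\begin{lemma}\label{lem:ends}
Let all critical chains of a regular pencil have even length. There is a constant $c$ such that, whenever $v'$ is reached from $v$ in $N\ge1$ steps,
\[
\dist(v,\cW_u)+\dist(v',\cW_s)\le\frac cN\,(\norm v+\norm{v'}).
\]
\end{lemma}
\begin{proof}
Steps decouple and all norms are equivalent, so it suffices to consider the span of one chain. For a chain in $\cU$, we have $v\in\cW_u$ and $v'=T^Nv$, and $T^N$ decays geometrically. For a chain in $\cS$, we have $v'\in\cW_s$ and $v=J^Nv'$, and $J^N$ decays geometrically.

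Consider a critical chain of length $2r$. On the polynomials of degree less than $2r$, the map $q(t)\mapsto\lambda^{-1}q(t+1)$ has a single Jordan block, because taking differences lowers the degree by exactly one. We may thus identify this map with $T$. The first half of the chain spans the only invariant subspace of dimension $r$, which consists of the polynomials of degree less than $r$. If $v=q(t)$, then $v'=\lambda^{-N}q(t+N)$. Taking the derivatives at $0$ as coordinates, we see that it is enough to prove
\begin{equation}\label{hermite}
\sum_{r\le j<2r}a_j\le\frac cN\sum_{0\le j<r}a_j,\qquad\text{where } a_j=|q^{(j)}(0)|+|q^{(j)}(N)| .
\end{equation}
For $N=1$ the sum on the right is a norm, since a nonzero polynomial of degree less than $2r$ cannot have two $r$-fold zeros. Hence \eqref{hermite} holds for $N=1$ with some $c$. Applying this case to $q(Nt)$ gives
\[
N^r\sum_{j\ge r}a_j\le\sum_{j\ge r}N^ja_j\le c\sum_{j<r}N^ja_j\le cN^{r-1}\sum_{j<r}a_j. \qedhere
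\]
\end{proof}

We obtain the convergence theorem \cite[Theorem 4.2]{PR11}, for whose proof \cite{PR11} refers to \cite{CCGHLX09,HL09}.

\begin{theorem}\label{thm:sda}
Let the pencil \eqref{ssf} be weakly d-split, with
\[
\cW_s=\im\begin{bmatrix}I\\H_\infty\end{bmatrix},\qquad
\cW_u=\im\begin{bmatrix}G_\infty\\I\end{bmatrix}.
\]
If SDA does not break down, then
\[
\Delta_k:=\begin{bmatrix}G_k-G_\infty&E_k\\F_k&H_k-H_\infty\end{bmatrix}=O(2^{-k}).
\]
\end{theorem}
\begin{proof}
Take a unit vector $(x,\mu')$ and define $\mu,x'$ by \eqref{twopoint}. Then $\norm v+\norm{v'}\le c(1+\norm{\Delta_k})$, and
\[
\Delta_k\begin{bmatrix}x\\\mu'\end{bmatrix}=\begin{bmatrix}\mu-G_\infty x\\x'-H_\infty\mu'\end{bmatrix}
\]
has norm at most $c\,(\dist(v,\cW_u)+\dist(v',\cW_s))$. The two lemmas give $\norm{\Delta_k}\le c\,2^{-k}(1+\norm{\Delta_k})$, with $c$ independent of $k$. Once $c\,2^{-k}\le\frac12$, it follows that $\norm{\Delta_k}\le2c\,2^{-k}$.
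\end{proof}

\section{The reduced Lur'e pencil}\label{sec:red}
From now on we assume that
\begin{enumerate}
\item[(A1)] the pair $(A,B)$ is stabilizable;
\item[(A2)] a feasible $Y$ exists;
\item[(A3)] the pencil $\cP$ is regular;
\item[(A4)] $\gamma>0$ is \emph{admissible}, meaning that the matrix $\Gamma$ in \eqref{init} is invertible.
\end{enumerate}
In \cite{PR11}, (A1) and (A2) are the hypotheses of Theorems 3.4 and 3.5, (A3) is required by Definition 2.8 of the Cayley transform, and (A4) is required by formula (6.1).

The \emph{reduced pencil} $s\cL-\cM$ is \eqref{ssf} with $n_1=n_2=n$ and with blocks defined by
\begin{equation}\label{init}
\begin{bmatrix}E&-G\\-H&F\\ \ast&\ast\end{bmatrix}
=\Gamma^{-1}\begin{bmatrix}0&A+\gamma I\\A^*+\gamma I&Q\\B^*&C^*\end{bmatrix},
\qquad
\Gamma=\begin{bmatrix}0&A-\gamma I&B\\A^*-\gamma I&Q&C\\B^*&C^*&R\end{bmatrix}.
\end{equation}
Comparing block columns, we can restate this definition as
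\begin{equation}\label{triang}
\cP(-\gamma)=\Gamma\begin{bmatrix}\cL&0\\ \ast&I_m\end{bmatrix},\qquad
\cP(\gamma)=\Gamma\begin{bmatrix}\cM&0\\ \ast&I_m\end{bmatrix}.
\end{equation}
The \emph{Cayley transform} $s\cP(-\gamma)-\cP(\gamma)$ is regular and has the same deflating subspaces as $\cP$, each eigenvalue $\lambda$ being replaced by $(\lambda-\gamma)/(\lambda+\gamma)$. By \eqref{triang}, it equals $\Gamma$ times a block triangular pencil with diagonal blocks $s\cL-\cM$ and $(s-1)I_m$. Hence the reduced pencil is regular, and for a subspace $\cV_1\subset\C^{2n}$,
\begin{equation}\label{corr}
\begin{gathered}
\cV_1\times\C^m\text{ is a c-semi-stable deflating subspace of }\cP\\
\iff\ \cV_1\text{ is a d-semi-unstable deflating subspace of }s\cL-\cM .
\end{gathered}
\end{equation}
The notation of Section~\ref{sec:pre} will now always refer to the reduced pencil.

By \eqref{init}, $\left[\begin{smallmatrix}-G&E-I\\F-I&-H\end{smallmatrix}\right]$ is the leading block of the Hermitian matrix $2\gamma\Gamma^{-1}$. Thus $G=G^*$, $H=H^*$ and $F=E^*$, which means that the reduced pencil is symplectic. In particular,
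\[
s^{-n}\det(s\cL-\cM)=\det\begin{bmatrix}-G&sI-E\\s^{-1}I-E^*&-H\end{bmatrix}
\]
is real for $|s|=1$. So the eigenvalues, counted with multiplicity and including $0$ and $\infty$, are symmetric under $\lambda\mapsto1/\overline\lambda$, and
\begin{equation}\label{sym}
\dim\cS=\dim\cU .
\end{equation}

The following lemma is the core of the argument. Given a Hermitian $Y$, we attach to each $v=(\mu,x)\in\C^{2n}$ the vector $y=\mu-Yx$, which measures the deviation of $v$ from the graph of $Y$. Primes and indices carry over from $v$ to $\mu$, $x$ and $y$. Put $Z_\pm=[\,A\pm\gamma I,\ B\,]$.

\begin{lemma}\label{lem:diss}
Let $Y$ be Hermitian. For every step $v\step v'$ there is $z\in\C^{n+m}$ with
\begin{equation}\label{z}
Z_-z=2\gamma x,\qquad Z_+z=2\gamma x',\qquad \Lambda(Y)z=Z_-^*y-Z_+^*y'.
\end{equation}
If $Y$ is feasible, there are $c>0$ and a matrix $D$ with $\rho(D)<1$ such that every step satisfies
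\begin{equation}\label{diss}
\norm{y-Dy'}^2\le c\,(x^*y-x'^*y').
\end{equation}
In particular, the right-hand side is real.
\end{lemma}
\begin{proof}
By \eqref{triang} there is $u\in\C^m$ with $\cP(-\gamma)(v,0)=\cP(\gamma)(v',u)$. In terms of $z=(x'-x,u)$, this equation reads
\[
[\,A,\ B\,]z=\gamma(x+x'),\qquad \Lambda(0)z=Z_-^*\mu-Z_+^*\mu'.
\]
The first relation gives the first two claims in \eqref{z}. The second relation then gives the third claim, because
\begin{equation}\label{stein}
2\gamma\,(\Lambda(Y)-\Lambda(0))=Z_+^*YZ_+-Z_-^*YZ_- .
\end{equation}

Choose $A_0=A+BK_0$ with spectrum in the open left half-plane, and let $\Psi=\left[\begin{smallmatrix}I\\K_0\end{smallmatrix}\right](A_0-\gamma I)^{-1}$. Then $Z_-\Psi=I$, and $D^*:=Z_+\Psi=(A_0+\gamma I)(A_0-\gamma I)^{-1}$ has spectral radius less than $1$. Multiplying the last equation of \eqref{z} by $\Psi^*$ and by $z^*$ yields
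\[
\Psi^*\Lambda(Y)z=y-Dy',\qquad z^*\Lambda(Y)z=2\gamma\,(x^*y-x'^*y').
\]
If $\Lambda(Y)\ge0$, then $\norm{\Lambda(Y)z}^2\le\norm{\Lambda(Y)}\,z^*\Lambda(Y)z$, and \eqref{diss} follows.
\end{proof}

\section{The maximal solution}\label{sec:max}
The next theorem contains \cite[Theorem 6.1]{PR11}, where one may take $V_2=0$, together with the Riccati equation (6.4) stated after it. The existence of the graph basis, of the maximal solution and of a unique neutral subspace are part of the conclusion.

\begin{theorem}\label{thm:main}
Under \textup{(A1)--(A4)} the following hold.
\begin{enumerate}[(i)]
\item The reduced pencil is weakly d-split, and its canonical d-semi-unstable subspace has the form $\cW_u=\im\left[\begin{smallmatrix}X\\I_n\end{smallmatrix}\right]$.
\item $X$ is the maximal solution $X_+$ of the Lur'e equations \eqref{lure}.
\item The pencil $\cP$ has exactly one $(n+m)$-dimensional c-semi-stable $\cE$-neutral deflating subspace, namely $\cW_u\times\C^m$.
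\item $I-HX$ is invertible, $X=G+EX(I-HX)^{-1}E^*$, and $\rho\big((I-HX)^{-1}E^*\big)\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y$ be any feasible matrix.

(i) We first show that $y=0$ on $\cC_0$. Let $v_1,\dots,v_\ell$ be a critical chain with eigenvalue $\lambda$, and put $v(s)=\sum_{j=1}^\ell(s-\lambda)^{j-1}v_j$. By \eqref{chain},
\[
s\,v(s)-(s-\lambda)^\ell v_\ell\ \step\ v(s).
\]
Apply \eqref{diss} to this step, and let $s$ tend to $\lambda$ along the unit circle. The terms $x(s)^*y(s)$ cancel because $|s|=1$, leaving
\[
\norm{(sI-D)y(s)-(s-\lambda)^\ell y_\ell}^2=O(|s-\lambda|^\ell).
\]
Since $\lambda I-D$ is invertible, the polynomial $y(s)=\sum_j(s-\lambda)^{j-1}y_j$ is $O(|s-\lambda|^{\ell/2})$. Therefore $y_j=0$ for $j\le\lceil\ell/2\rceil$, as claimed.

Now let $v\in\cW_u$, and write $v^{(j)}=T^jv$. As $y$ vanishes on $\cC_0$, the vector $y^{(j)}$ depends only on the component of $v^{(j)}$ in $\cU$, so it decays geometrically. The vector $x^{(j)}$ grows at most polynomially. Summing \eqref{diss} over the steps $v^{(j)}\step v^{(j+1)}$ thus gives
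\begin{equation}\label{sum}
0\le\sum_{j\ge0}\norm{y^{(j)}-Dy^{(j+1)}}^2\le c\,x^*y .
\end{equation}
If $x=0$, all terms vanish, so $y=D^jy^{(j)}\to0$ and hence $v=0$. The map $v\mapsto x$ is therefore injective on $\cW_u$, and $\dim\cW_u\le n$. On the other hand, by \eqref{sym},
\[
\dim\cW_s=\dim\cW_u=n+\tfrac12\,\#\{\text{critical chains of odd length}\}.
\]
So no critical chain has odd length, and $v\mapsto x$ maps $\cW_u$ bijectively onto $\C^n$. This proves (i).

(ii) By \eqref{sum}, $x^*(X-Y)x\ge0$ for all $x\in\C^n$. Hence $X$ is Hermitian and $X\ge Y$. Since $X$ does not depend on $Y$, it only remains to show that $X$ solves \eqref{lure}.

Use \eqref{z}, with $X$ in place of $Y$, for the steps $v\step Tv$ within $\cW_u$. For each $x\in\C^n$ it provides a $z\in\ker\Lambda(X)$ with $Z_-z=2\gamma x$. Thus $\dim\ker\Lambda(X)\ge n$.

Choose a real $\omega$ with $\cP(i\omega)$ invertible. The space $\mathcal N=\ker[\,A-i\omega I,\ B\,]$ has dimension at least $m$. For $z=(\xi,u)\in\mathcal N$ and every Hermitian $Y'$, substituting $A\xi+Bu=i\omega\xi$ gives
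\[
\cP(i\omega)(Y'\xi,\xi,u)=(0,\Lambda(Y')z),\qquad z^*\Lambda(Y')z=z^*\Lambda(0)z .
\]
By the first identity, the semidefinite matrix $\Lambda(Y)$ annihilates no nonzero $z\in\mathcal N$, so it is positive definite on $\mathcal N$. By the second, every $\Lambda(Y')$ is positive definite on $\mathcal N$, and so has at least $m$ positive eigenvalues. Together with the bound on the kernel, this shows that $\Lambda(X)$ is positive semidefinite of rank $m$, and that no smaller rank is possible. A factorization of $\Lambda(X)$ with $m$ rows gives $K$ and $L$.

(iii) The subspace $\cW_u\times\C^m$ is $\cE$-neutral because $X=X^*$. It is deflating and c-semi-stable by \eqref{corr}. Conversely, let $\cV$ have the stated properties, and let $\cV_1$ be its projection to $\C^{2n}$. The nondegenerate form $\tilde x^*\mu-\tilde\mu^*x$ vanishes for all $v,\tilde v\in\cV_1$, so $\dim\cV_1\le n$. As $\dim\cV=n+m$, we get $\cV=\cV_1\times\C^m$ and $\dim\cV_1=n$. By \eqref{corr}, $\cV_1$ is a $T$-invariant subspace of $\cU\oplus\cC$.

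Suppose that $\cV_1\not\subset\cW_u$. Then the image of $\cV_1$ in $(\cU\oplus\cC)/\cW_u\cong\cC/\cC_0$ contains an eigenvector of the map induced by $T$. That is, there is $v\in\cV_1\setminus\cW_u$ with
\[
Tv=\theta v+\tilde v,\qquad|\theta|=1,\qquad\tilde v=(X\tilde x,\tilde x)\in\cV_1\cap\cW_u .
\]
Apply \eqref{diss} to $v\step Tv$ with $Y=X$, which is feasible by (ii). Here $y'=\theta y$ and $x'=\theta x+\tilde x$, and neutrality gives $\tilde x^*y=\tilde x^*\mu-\tilde\mu^*x=0$. So the right-hand side of \eqref{diss} is zero. Hence $(I-\theta D)y=0$, so $y=0$ and $v\in\cW_u$, a contradiction. Therefore $\cV_1=\cW_u$.

(iv) Let $S$ be the matrix of $T|_{\cW_u}$ in the basis $\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]$. Then $\rho(S)\le1$, and $\cL\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]=\cM\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]S$ reads
\[
X-G=EXS,\qquad E^*=(I-HX)S .
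\]
If $(I-HX)x=0$, then $EXx=S^*X(I-HX)x=0$. So $(Xx,x)$ lies in $\ker\cM\cap\cW_u\subset\cS\cap\cW_u=\{0\}$. Thus $I-HX$ is invertible, $S=(I-HX)^{-1}E^*$, and (iv) follows.
\end{proof}

Theorems~\ref{thm:sda} and~\ref{thm:main} together give the linear convergence of the method of \cite{PR11}.

\begin{corollary}\label{cor}
Assume \textup{(A1)--(A4)}. Suppose that SDA, started from \eqref{init}, does not break down, and that $\cW_s=\im\left[\begin{smallmatrix}I\\H_\infty\end{smallmatrix}\right]$ for some $H_\infty$. Then $\norm{G_k-X_+}$, $\norm{H_k-H_\infty}$, $\norm{E_k}$ and $\norm{F_k}$ are all $O(2^{-k})$.
\end{corollary}

\section{Conclusion and remaining issues}\label{sec:conc}
The inequality \eqref{diss} was used three times. Along a critical chain, it places the first half of the chain in the graph of every feasible matrix. Summed along an orbit, it gives the even chain lengths, the graph basis and maximality. On a single step, it gives uniqueness of the neutral subspace. The convergence rate comes from the scaling in \eqref{hermite}.

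The condition on $\cW_s$ in Corollary~\ref{cor}, which is also a hypothesis of \cite[Theorem 4.2]{PR11}, cannot simply be dropped. For $n=m=1$, $A=B=R=1$, $Q=C=0$ and $\gamma=2$, the assumptions (A1)--(A4) hold and $X_+=2$. However, \eqref{init} gives $G=0$, so that $G_k=0$ for all $k$. Singular pencils $\cP$, which were left open in \cite{PR11}, are not treated here either.

\end{document}
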